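# Two-Sided Bounds on the Sensitivity of the Central Trajectory of a Well-Posed Linear or Conic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The central trajectory of a conic program with data $d=(A,b,c)$ is traced by the primal-dual solutions of the barrier problems
$$(P_\mu(d)):\quad \min\{c^Tx+\mu p(x): Ax=b,\ x\in\operatorname{int}Q\},\qquad \mu>0.$$
Here $p$ is a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$, and $\vartheta=n$ for the logarithmic barrier of linear programming. For linear programs, Nunez and Freund bounded the change in these solutions under perturbations of $d$. Their bound grows like $\mu^{-2}$ as $\mu\to0$ on every instance.

We determine the sensitivity of each strictly feasible instance with positive distance to ill-posedness, up to a factor $O(\vartheta^2)$. Let $\tau$ be the size of a perturbation of $(b,c)$ at which that size, multiplied by the resulting spread of the exact optimal solutions, reaches $\vartheta\mu$. For every $\mu>0$ and every norm, the local Lipschitz constant of the primal-dual central point with respect to $(b,c)$ lies between $\mu/(64\tau^2)$ and $100\vartheta^2\mu/\tau^2$. Linear programs attain both ends up to absolute constants. We also give two-sided bounds for perturbations of $(b,c)$ of every size and, in a relative norm, for small perturbations of $(A,b,c)$.

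As a consequence, under the hypotheses of Nunez and Freund, their bound can be replaced by one that stays bounded as $\mu\to0$ whenever the true sensitivity of the primal-dual pair does. This happens for almost all strictly feasible $(b,c)$, and for a linear program it happens exactly when the optimal pair is unique.

## 1 Introduction, notation, and definitions

Let $Q\subset\Re^n$ be a closed convex pointed cone with nonempty interior and dual cone $Q^*$. Let $p$ be a logarithmically homogeneous self-concordant barrier for $Q$ with parameter $\vartheta$. For a data instance $d=(A,b,c)$ with $m\ge1$ equations and for $\mu>0$, the optimality conditions of $(P_\mu(d))$ are
$$c-A^Ty+\mu p'(x)=0,\qquad Ax-b=0,\qquad x\in\operatorname{int}Q. \tag{1}$$
Their solution $z_\mu(d)=(x,y)$ is the *central point*, and $s=c-A^Ty$ is its slack. Linear programming is the case $Q=\Re^n_+$, $p(x)=-\sum_j\ln x_j$, $\vartheta=n$.

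Our aim is to find how far $z_\mu(d)$ moves when $d$ is perturbed. We ask this for each individual instance, and not only for the worst instance with a given condition number.

Fix arbitrary norms on $\Re^n$ and $\Re^m$. They measure $x$ and $b$, while the dual norms measure $c$, $s$ and $y$. Put $\|d\|=\max\{\|A\|,\|b\|,\|c\|_*\}$, and let $B(d,\delta)$ be the closed ball of radius $\delta$ about $d$.

A pair $(x,y)$ is *feasible* for $d$ if $Ax=b$, $x\in Q$ and $s=c-A^Ty\in Q^*$. Its *gap* is $s^Tx=c^Tx-b^Ty$. Let $\mathcal F$ be the set of instances having a feasible pair with $x\in\operatorname{int}Q$ and $s\in\operatorname{int}Q^*$. For $d\in\mathcal F$, Renegar's distance to ill-posedness and condition number [11, 12] are
$$\rho(d)=\sup\{\delta:B(d,\delta)\subset\mathcal F\},\qquad \mathcal C(d)=\|d\|/\rho(d)\ge1 .$$
We also use
$$\mathcal K_\mu(d)=\mathcal C(d)^2+\frac{\vartheta\mu}{\rho(d)},\qquad \mathcal M_\mu(d)=\mathcal C(d)+\frac{\vartheta\mu}{\rho(d)} .$$

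**Throughout, $d\in\mathcal F$ and $\rho(d)>0$.** An instance of $\mathcal F$ has positive distance to ill-posedness exactly when $A$ has rank $m$. For such an instance, (1) has a unique solution, which has gap $\vartheta\mu$ and is a $C^2$ function of the data. Moreover, the set $Z_0(d)$ of feasible pairs with gap zero is nonempty [8].

For $v=(g,h)\in\Re^n\times\Re^m$, write
$$d_v=(A,\,b+h,\,c-g),\qquad V=\{v:d_v\in\mathcal F\}.$$
The set $V$ is open and contains $0$. Let $|\cdot|$ be any norm on pairs $z=(x,y)$, and let $|\cdot|_*$ be its dual under the pairing $v^Tz=g^Tx+h^Ty$. One choice is the *product norm* $\|z\|=\max\{\|x\|,\|y\|_*\}$, whose dual is $\|v\|_*=\|g\|_*+\|h\|$.

A *selection with gap $\epsilon$* assigns to each $v\in V$ a nonempty set $S(v)$ of pairs that are feasible for $d_v$ with gap at most $\epsilon$. Its modulus is
$$\Omega_S(t)=\operatorname{diam}\bigcup_{|v|_*\le t}S(v),$$
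with $\Omega_S(t)=\infty$ if the ball $\{|v|_*\le t\}$ is not contained in $V$. We write $\Omega_\mu$ for the modulus of $v\mapsto\{z_\mu(d_v)\}$ and $\Omega_0$ for that of $v\mapsto Z_0(d_v)$.

Let $L_\mu$ be the operator norm, from $|\cdot|_*$ to $|\cdot|$, of the derivative of $v\mapsto z_\mu(d_v)$ at $0$. We will show that $L_\mu$ is governed by
$$\tau=\tau_\mu=\sup\{t>0:\ t\,\Omega_0(t)\le\vartheta\mu\}. \tag{2}$$
This number involves only the exact optimal solutions and the gap $\vartheta\mu$. By monotonicity, $\Omega_0(t)\le\vartheta\mu/t$ for $t<\tau$, and $\Omega_0(t)>\vartheta\mu/t$ for $t>\tau$.

The closest earlier result is due to Nunez and Freund [9, Theorem 4.1]. For a linear program, $\alpha\in(0,1)$, $\delta\le\alpha\rho(d)$ and $\bar d\in B(d,\delta)$, they show that
$$\|z_\mu(\bar d)-z_\mu(d)\|\le \text{const}\cdot\delta\,\frac{\mathcal C(d)^2\,\mathcal K_\mu(d)^5\,(\mu+\|d\|)}{\mu^2(1-\alpha)^6}, \tag{3}$$
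where the constant depends on the norms. In [10] they give bounds of the same kind for semidefinite programs. Any bound that depends on the instance only through its size, dimensions and condition number must diverge as $\mu\to0$, because well-conditioned instances can have several optimal solutions.

Holder, Sturm and Zhang [6], and Sturm and Zhang [13], obtain bounded derivatives of central solutions with respect to $b$. The first paper treats linear programs, and the second treats strictly complementary semidefinite programs. Our results concern the pair $(x,y)$ under joint perturbations, and do not subsume theirs.

Yıldırım and Todd [15] study the perturbations that one interior-point step can absorb. Harish [5] bounds, in the local norm at fixed $\mu$, the response of a second-order cone central point to $b$. Xiong and Freund [14] relate barrier Hessians on the trajectory to level sets of the unperturbed program. Ding, Sun and Zhang [4] characterize Lipschitz-type stability of the exact optimal pair for a class of cones. We know of no earlier two-sided estimate, valid for each instance and each $\mu$, of the sensitivity of the trajectory in terms of that of the exact solutions.

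Section 2 collects bounds on sizes of solutions and a comparison between selections. Section 3 contains the main results: Theorem 3.1 treats perturbations of $(b,c)$, and Theorem 3.2 those of $(A,b,c)$. In Section 4, Theorem 4.1 gives the replacement for (3), and Corollary 4.1 describes the behavior as $\mu\to0$. Section 5 shows that the powers of $\vartheta$ in Theorem 3.1(i) and in the first bound of Theorem 4.1 are best possible. We have not optimized absolute constants.

## 2 Properties related to the distance to ill-posedness and to monotonicity

We first record standard properties of the barrier [8, Chapter 2 and Appendix 1]. Write $\|u\|_x^2=u^Tp''(x)u$.

**Proposition 2.1** *We have $\vartheta\ge1$, and $p\to\infty$ at the boundary of $Q$. For $x\in\operatorname{int}Q$, the matrix $p''(x)$ is positive definite, $-p'(x)\in\operatorname{int}Q^*$, $-p'(x)^Tx=\vartheta$, and*
$$|p'(x)^Tu|\le\sqrt\vartheta\,\|u\|_x,\qquad |p'''(x)[u_1,u_2,u_3]|\le2\|u_1\|_x\|u_2\|_x\|u_3\|_x .$$

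The next lemma is the rank-one perturbation argument of [11] and [9, Theorem 3.1], in the form we need.

**Lemma 2.1**

*(i) If $x\in Q$, then $\rho(d)\|x\|\le\max\{\|Ax\|,\,c^Tx\}$.*

*(ii) If $c'-A^Ty\in Q^*$, then $\rho(d)\|y\|_*\le\max\{\|c'\|_*,\,-b^Ty\}$.*

*(iii) Let $\mu\ge0$. Let $(x,y)$ be $z_\mu(d)$ if $\mu>0$, or any element of $Z_0(d)$ if $\mu=0$. Put*
$$X=\frac{\max\{\|d\|,\vartheta\mu,c^Tx\}}{\rho(d)},\qquad Y=\frac{\max\{\|d\|,\vartheta\mu,-b^Ty\}}{\rho(d)} .$$
*Then $\|x\|\le X$, $\|y\|_*\le Y$, $1\le\min\{X,Y\}\le\mathcal M_\mu(d)$, and $\max\{X,Y\}\le\mathcal K_\mu(d)$.*

**Proof:** (i) Assume $x\neq0$, and choose $x^\circ$ with $\|x^\circ\|_*=1$ and $x^Tx^\circ=\|x\|$. Put
$$\tilde A=A-\frac{Ax(x^\circ)^T}{\|x\|},\qquad \tilde c=c-\frac{(c^Tx)_+}{\|x\|}\,x^\circ .$$
Then $\tilde Ax=0$ and $\tilde c^Tx\le0$, so no slack $\tilde c-\tilde A^Ty$ lies in $\operatorname{int}Q^*$. Thus $(\tilde A,b,\tilde c)\notin\mathcal F$, and its distance from $d$ is at least $\rho(d)$.

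(ii) Assume $y\ne0$, and choose $y^\circ$ with $\|y^\circ\|=1$ and $y^Ty^\circ=\|y\|_*$. For $\epsilon>0$, put
$$\tilde A=A-\frac{y^\circ(c')^T}{\|y\|_*},\qquad \tilde b=b+\Big(\frac{(-b^Ty)_+}{\|y\|_*}+\epsilon\Big)y^\circ .$$
Then $-\tilde A^Ty\in Q^*$ and $\tilde b^Ty>0$, so $\tilde Ax=\tilde b$ has no solution in $Q$. Hence $(\tilde A,\tilde b,c)\notin\mathcal F$. Let $\epsilon\to0$.

(iii) The first two inequalities follow from (i) and (ii), and $X,Y\ge\mathcal C(d)\ge1$. Recall that $c^Tx-b^Ty=\vartheta\mu$.

If $b^Ty\ge0$, then $Y\le\mathcal M_\mu(d)$, and $\|y\|_*\le\mathcal C(d)$ by (ii). Hence $c^Tx\le\|d\|\mathcal C(d)+\vartheta\mu$ and $X\le\mathcal K_\mu(d)$. The case $c^Tx\le0$ is symmetric. Otherwise $c^Tx$ and $-b^Ty$ both lie in $(0,\vartheta\mu)$, and $X=Y\le\mathcal M_\mu(d)$. **q.e.d.**

If $\bar d\in B(d,\alpha\rho(d))$ with $\alpha<1$, then $\rho(\bar d)\ge(1-\alpha)\rho(d)$ and $\|\bar d\|\le(1+\alpha)\|d\|$. With $\beta=(1+\alpha)/(1-\alpha)$, this gives
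$$\mathcal K_\mu(\bar d)\le\beta^2\mathcal K_\mu(d),\qquad \mathcal M_\mu(\bar d)\le\beta\mathcal M_\mu(d). \tag{4}$$

The following comparison is in the spirit of the Brøndsted–Rockafellar theorem [1] and of enlargements of monotone operators [2].

**Lemma 2.2** *If $S$ and $S'$ are selections with gaps $\epsilon$ and $\epsilon'$, then for all $t,t'>0$,*
$$\Omega_S(t)\le\Omega_{S'}(t+t')+\frac{2(\epsilon+\epsilon')}{t'} .$$

**Proof:** Let $z\in S(v)$ and $z'\in S'(v')$ have slacks $s$ and $s'$. We have $v=(c-A^Ty-s,\ Ax-b)$, and likewise for $v'$. The terms involving $A$ cancel, leaving
$$(v'-v)^T(z'-z)=-(s'-s)^T(x'-x)\ge-s^Tx-(s')^Tx'\ge-(\epsilon+\epsilon'). \tag{5}$$

We may assume $\Omega_{S'}(t+t')<\infty$. Take $z_i\in S(v_i)$ with $|v_i|_*\le t$ for $i=1,2$. Choose $u$ with $|u|_*=1$ and $u^T(z_1-z_2)=|z_1-z_2|$. Pick $z_1'\in S'(v_1+t'u)$ and $z_2'\in S'(v_2-t'u)$. By (5),
$$u^Tz_1\le u^Tz_1'+\frac{\epsilon+\epsilon'}{t'},\qquad u^Tz_2\ge u^Tz_2'-\frac{\epsilon+\epsilon'}{t'} .$$
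Subtracting proves the lemma. **q.e.d.**

## 3 Upper and lower bounds on changes in solutions along the central trajectory

Fix $\mu>0$, and write $\hat z=(\hat x,\hat y)=z_\mu(d)$. The conditions (1) for $d_v$ say that
$$(c-A^Ty+\mu p'(x),\ Ax-b)=v .$$
The derivative of $v\mapsto z_\mu(d_v)$ is therefore $J^{-1}$, where
$$J=\begin{pmatrix}\mu p''(x)&-A^T\\ A&0\end{pmatrix}.$$
Let $G$ be the value of $J^{-1}$ at $\hat z$, so that $L_\mu=\|G\|$. Put
$$r=\sqrt{\mu/L_\mu}.$$

The first lemma shows that the linearization is accurate on a ball whose radius is comparable to $r$, whatever the norm. It adapts the usual estimate for the variation of a self-concordant Hessian.

**Lemma 3.1** *If $t=|v|_*<r$, then $v\in V$ and*
$$|z_\mu(d_v)-\hat z-Gv|\le\frac{L_\mu t^2}{r-t}.$$
*Consequently,*
$$\Omega_\mu(t)\le4L_\mu t\ \text{ for } t\le r/2,\qquad \Omega_\mu(t)\ge L_\mu t\ \text{ for } t\le r/3. \tag{6}$$

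**Proof:** Fix $u$ with $|u|_*=1$. Let $[0,q_1)$ be the maximal interval of $q$ on which $qu\in V$. Write $z(q)$ for the central point of $d_{qu}$, and $G(q)$ for the value of $J^{-1}$ there. Put $r(q)=\sqrt{\mu/\|G(q)\|}$. Then $\dot z=G(q)u$.

Every $w=(w_x,w_y)$ satisfies $w^TJw=\mu\|w_x\|_x^2$. If $w=G(q)u'$ or $w=G(q)^Tu'$, the left side equals $(u')^TG(q)u'$, which is at most $\|G(q)\|\,|u'|_*^2$. In both cases,
$$\|w_x\|_x\le|u'|_*/r(q). \tag{7}$$
In particular $\|\dot x\|_x\le1/r(q)$.

Since $\dot G=-G(q)\dot JG(q)$, we have
$$u_1^T\dot Gu_2=-\mu\,p'''(x)\big[\dot x,\ (G(q)^Tu_1)_x,\ (G(q)u_2)_x\big].$$
Proposition 2.1 and (7) give $\|\dot G\|\le2\mu/r(q)^3$. The function $\|G(q)\|=\mu/r(q)^2$ is locally Lipschitz, and its derivative $-2\mu\dot r(q)/r(q)^3$ is bounded in absolute value by $\|\dot G\|$. Hence $|\dot r(q)|\le1$ almost everywhere, and $r(q)\ge r-q$.

Suppose that $q_1<r$. On $[0,q_1)$ we then have
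$$|\dot z|\le\frac{\mu}{(r-q_1)^2},\qquad \Big|\frac{d}{dq}p(x(q))\Big|\le\frac{\sqrt\vartheta}{r-q_1}.$$
So $z(q)$ converges as $q\uparrow q_1$, and the limit has $x\in\operatorname{int}Q$. The limit solves (1) for $d_{q_1u}$, so $q_1u\in V$. As $V$ is open, this contradicts maximality. Thus $q_1\ge r$.

Integrating the bound on $\dot G$ gives $\|G(q)-G\|\le\mu(r-q)^{-2}-\mu r^{-2}$. A second integration, over $[0,t]$, gives the remainder bound $\mu t^2/(r^2(r-t))$, as claimed.

For $t\le r/2$ the remainder is at most $L_\mu t$, which yields the first part of (6). For $t\le r/3$ it is at most $L_\mu t/2$. Taking $v=\pm tu$ with $|Gu|=L_\mu$ yields the second part. **q.e.d.**

We now state the main theorem.

**Theorem 3.1** *Let $d\in\mathcal F$ with $\rho(d)>0$, let $\mu>0$, and let $|\cdot|$ be any norm. Then $0<\tau<\infty$, and the following hold.*

*(i) The local Lipschitz constant satisfies*
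$$\frac{\mu}{64\,\tau^2}\ \le\ L_\mu\ \le\ \frac{100\,\vartheta^2\mu}{\tau^2}.$$

*(ii) For small perturbations,*
$$\Omega_\mu(t)\le\frac{400\,\vartheta^2\mu}{\tau^2}\,t\ \ \text{ if }t\le\tau/2,\qquad\quad \Omega_\mu(t)\ge\frac{\mu}{120\,\tau^2}\,t\ \ \text{ if }t\le5\tau .$$

*(iii) For large perturbations,*
$$\Omega_\mu(t)\le5\,\Omega_0(2t)\ \ \text{ if }t>\tau/2,\qquad\quad \Omega_\mu(t)\ge\tfrac12\,\Omega_0(t/5)\ \ \text{ if }t>5\tau .$$

The theorem gives an upper and a lower bound for every $t>0$. Above the scale $\tau$, the central point moves as the exact solutions do. Below that scale, its modulus is linear, with slope $\vartheta\mu/\tau^2$ up to a factor $O(\vartheta)$ in either direction. No uniqueness, nondegeneracy or strict complementarity is assumed, and the constants do not depend on the cone, the barrier or the norm.

**Proof of Theorem 3.1:** We apply Lemma 2.2 in both directions to the central points and the exact solutions. In either direction, $\epsilon+\epsilon'=\vartheta\mu$.

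(i) By (6), $\Omega_\mu(r/2)\le2\mu/r$. Therefore
$$\Omega_0(r/8)\le\Omega_\mu(r/2)+\frac{2\vartheta\mu}{3r/8}\le\frac{8\vartheta\mu}{r},$$
which shows that $\tau\ge r/8$.

Next, let $r/3<T<\tau$. By (6) and (2),
$$\frac{\mu}{3r}\le\Omega_\mu(r/3)\le\Omega_0(T)+\frac{2\vartheta\mu}{T-r/3}\le\frac{3\vartheta\mu}{T-r/3},$$
so $T\le9\vartheta r+r/3$. We conclude that
$$r/8\le\tau\le10\,\vartheta r. \tag{8}$$
Since $L_\mu=\mu/r^2$, this proves (i).

(ii) Let $t\le\tau/2$. If $t\le r/2$, the upper bound follows from (6) and (i). Otherwise $t>\tau/(20\vartheta)$ by (8). For $\tau/2<T<\tau$,
$$\Omega_\mu(t)\le\Omega_\mu(\tau/2)\le\frac{\vartheta\mu}{T}+\frac{2\vartheta\mu}{T-\tau/2}.$$
Letting $T\uparrow\tau$ gives $\Omega_\mu(t)\le5\vartheta\mu/\tau\le100\vartheta^2\mu t/\tau^2$.

Now let $t\le5\tau$. If $t\le r/3$, the lower bound follows from (6) and (i). Otherwise
$$\Omega_\mu(t)\ge\frac{\mu}{3r}\ge\frac{\mu}{24\tau}\ge\frac{\mu t}{120\tau^2}.$$

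(iii) If $2t>\tau$, then $\vartheta\mu/t<2\Omega_0(2t)$. Hence
$$\Omega_\mu(t)\le\Omega_0(2t)+2\vartheta\mu/t\le5\,\Omega_0(2t).$$
If $t/5>\tau$, then $5\vartheta\mu/t<\Omega_0(t/5)$. Also $\Omega_0(t/5)\le\Omega_\mu(t)+5\vartheta\mu/(2t)$. Together these give the last inequality, including when $\Omega_0(t/5)=\infty$. **q.e.d.**

The same argument compares the central trajectory with every other way of choosing approximate solutions.

**Corollary 3.1** *Every selection $S$ with gap $\vartheta\mu$ satisfies $L_\mu\le240\,\vartheta\,\Omega_S(6\tau)/\tau$.*

In particular, suppose the ball $|v|_*\le6\tau$ lies in $V$, and some rule for choosing feasible pairs with gap at most $\vartheta\mu$ is $\lambda$-Lipschitz on it. Then $L_\mu=O(\vartheta\lambda)$.

**Proof:** For $t=6\tau/5$, (2) and Lemma 2.2 give
$$\vartheta\mu/t<\Omega_0(t)\le\Omega_S(5t)+\vartheta\mu/(2t).$$
So $\vartheta\mu/\tau\le\frac{12}{5}\Omega_S(6\tau)$. Now apply Theorem 3.1(i). **q.e.d.**

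We next allow $A$ to change. Suppose that $\bar d=d+\Delta d$, with $\Delta d=(\Delta A,\Delta b,\Delta c)$, has central point $\bar z=(\bar x,\bar y)$. Rearranging (1) shows that
$$\bar z=z_\mu(d_v),\qquad v=(\Delta A^T\bar y-\Delta c,\ \Delta b-\Delta A\bar x)\in V. \tag{9}$$
Hence $|\bar z-\hat z|\le\Omega_\mu(|v|_*)$. Also, the derivative of $z_\mu$ at $d$ in the direction $\Delta d$ is $Gw(\Delta d)$, where
$$w(\Delta d)=(\Delta A^T\hat y-\Delta c,\ \Delta b-\Delta A\hat x).$$

**Theorem 3.2** *Let $d\in\mathcal F$ with $\rho(d)>0$, and let $\mu>0$. Put $\xi=1+\|\hat x\|$ and $\eta=1+\|\hat y\|_*$. Define $\Omega_\mu$ and $\tau$ using the relative norm $|z|=\max\{\|x\|/\xi,\ \|y\|_*/\eta\}$. For $0<\delta<\rho(d)$, let*
$$\Gamma(\delta)=\max\{|z_\mu(\bar d)-\hat z|:\bar d\in B(d,\delta)\}.$$

*(i) If $\Omega_\mu(4\xi\eta\delta)<1$, then $\Gamma(\delta)\le\Omega_\mu(4\xi\eta\delta)$.*

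*(ii) If $\xi\eta\delta\le10^{-5}\min\{\tau/\vartheta,\ \tau^2/(\vartheta^2\mu)\}$, then*
$$\frac{\xi\eta\,\mu}{320\,\tau^2}\,\delta\ \le\ \Gamma(\delta)\ \le\ \frac{300\,\vartheta^2\,\xi\eta\,\mu}{\tau^2}\,\delta .$$

Thus, at every instance and every $\mu$, the first-order relative sensitivity to all of the data is $\xi\eta\mu/\tau^2$, up to a factor $O(\vartheta^2)$.

**Proof of Theorem 3.2:** Put $a=\xi\eta\delta$. The dual norm is $|v|_*=\xi\|g\|_*+\eta\|h\|$.

(i) Let $\bar d\in B(d,\delta)$. If $|\bar z-\hat z|\le1$, then $1+\|\bar x\|\le2\xi$ and $1+\|\bar y\|_*\le2\eta$. The vector $v$ in (9) then satisfies $|v|_*\le4a$, so $|\bar z-\hat z|\le\Omega_\mu(4a)<1$. By continuity, the distance from $\hat z$ never reaches $1$ along a segment from $d$ to a point of $B(d,\delta)$. This proves (i).

(ii) Let $W=\{w(\Delta d):\|\Delta d\|\le1\}$ and $\ell=\max_{w\in W}|Gw|$. We first show that
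$$\tfrac13\,\xi\eta L_\mu\le\ell\le2\,\xi\eta L_\mu. \tag{10}$$
Each $(g,h)\in W$ has $\|g\|_*\le\eta$ and $\|h\|\le\xi$, which gives the upper bound.

For the lower bound, take $x^\circ$ and $y^\circ$ of unit norm with $\hat x^Tx^\circ=\|\hat x\|$ and $\hat y^Ty^\circ=\|\hat y\|_*$. Every $g$ with $\|g\|_*\le\eta$ is the first component of an element of $W$: use $\Delta A=y^\circ g^T/\eta$ and $\Delta c=-g/\eta$. Every $h$ with $\|h\|\le\xi$ is the second component of an element of $W$: use $\Delta A=-h(x^\circ)^T/\xi$ and $\Delta b=h/\xi$.

Negating the second block row of $J$ produces a symmetric matrix, and $v^TGv\ge0$ for all $v$. Hence
$$G=\begin{pmatrix}G_1&G_0\\-G_0^T&G_2\end{pmatrix},$$
with $G_1$ and $G_2$ symmetric positive semidefinite. Measure each block by its operator norm with respect to the original norms. Then
$$L_\mu=\max\Big\{\frac{\|G_1\|}{\xi^2},\ \frac{\|G_2\|}{\eta^2},\ \frac{\|G_0\|}{\xi\eta}\Big\}.$$

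For $w=(g,h)\in W$,
$$g^TG_1g+h^TG_2h=w^TGw\le2\xi\eta\ell .$$
The norm of a positive semidefinite block is the maximum of its quadratic form on the unit ball. Choosing $g$, and then $h$, to maximize these forms shows that $\|G_1\|/\xi^2$ and $\|G_2\|/\eta^2$ are both at most $2\ell/(\xi\eta)$.

Now choose $(g,h)\in W$ with $\|G_0h\|=\xi\|G_0\|$. Then
$$\xi\|G_0\|-\eta\|G_1\|\le\|G_1g+G_0h\|\le\xi\ell ,$$
so $\|G_0\|/(\xi\eta)\le3\ell/(\xi\eta)$. This proves (10).

By (8) and Theorem 3.1(i), the hypothesis of (ii) implies $a\le r/400$ and $L_\mu a\le1/400$. By (6), $\Omega_\mu(4a)\le16L_\mu a\le1/25$. Part (i) and its proof now give $|\bar z-\hat z|\le1/25$ and $|v|_*\le4a\le r/100$ for every $\bar d\in B(d,\delta)$. Moreover,
$$|v-w(\Delta d)|_*\le2a\,|\bar z-\hat z|\le2a/25 .$$
Lemma 3.1 therefore yields
$$|\bar z-\hat z-Gw(\Delta d)|\le\Big(\frac{2}{25}+\frac4{99}\Big)L_\mu a\le\frac{L_\mu a}{8}.$$
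With (10), we obtain $L_\mu a/5\le\Gamma(\delta)\le3L_\mu a$. Theorem 3.1(i) completes the proof. **q.e.d.**

## 4 Bounds in terms of condition measures

By Section 3, a lower bound on $\tau$ gives an upper bound on sensitivity. We now derive two such lower bounds. Unless stated otherwise, this section uses the product norm. Define
$$\kappa(d)=\sup_{0<t<\rho(d)/2}\frac{\Omega_0(t)}{t}\in(0,\infty].$$
This quantity measures the sensitivity of the exact optimal pair, and does not depend on $\mu$ or on the barrier. Lemma 2.1 and (4) give
$$\Omega_0(t)\le18\,\mathcal C(d)^2\qquad\text{for }t\le\rho(d)/2. \tag{11}$$

**Theorem 4.1** *Let $d\in\mathcal F$ with $\rho(d)>0$. Let $\alpha\in(0,1)$, $\delta\le\alpha\rho(d)$, $\bar d\in B(d,\delta)$ and $\mu>0$. Let $(\hat x,\hat y,\hat s)$ and $(\bar x,\bar y,\bar s)$ be the central points and slacks of $d$ and $\bar d$. Then*
$$\max\{\|\bar x-\hat x\|,\|\bar y-\hat y\|_*\}\le\frac{10^5\,\delta\,\mathcal K_\mu(d)}{(1-\alpha)^2}\,\min\left\{\vartheta\Big(\kappa(d)+\frac{\mathcal K_\mu(d)}{\rho(d)}\Big),\ \ \frac{\mathcal K_\mu(d)\mathcal M_\mu(d)}{\mu}\right\},$$
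*and*
$$\|\bar s-\hat s\|_*\le\frac{4\delta\,\mathcal K_\mu(d)}{(1-\alpha)^2}+\|d\|\,\|\bar y-\hat y\|_* .$$

The first entry of the minimum is the point of the theorem. When $\kappa(d)<\infty$, it stays bounded as $\mu\to0$, so a single Lipschitz constant serves the whole segment $0<\mu\le1$ of the trajectory.

The second entry is what Theorem 3.1 gives in the worst case. Since $\mathcal M_\mu(d)\le\mathcal K_\mu(d)$, it implies (3) up to the constant, for every cone and with no dependence on the norms. For $\vartheta\mu\le\|d\|$ and fixed $\alpha$, it gives order $\delta\,\mathcal C(d)^5/\mu$, where (3) gives order $\delta\,\mathcal C(d)^{12}\|d\|/\mu^2$.

**Proof of Theorem 4.1:** Abbreviate $\rho=\rho(d)$, $\kappa=\kappa(d)$, $\mathcal K=\mathcal K_\mu(d)$ and $\mathcal M=\mathcal M_\mu(d)$. By Lemma 2.1 and (4), $\|\hat z\|\le\mathcal K$ and $\|\bar z\|\le\beta^2\mathcal K$. Note that $1+\beta^2\le4/(1-\alpha)^2$. The bound on the slack follows from
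$$\bar s-\hat s=\Delta c-\Delta A^T\bar y-A^T(\bar y-\hat y).$$

If $\delta>\rho/4$, then
$$\|\bar z-\hat z\|\le\frac{4\mathcal K}{(1-\alpha)^2}\le\frac{16\,\delta\,\mathcal K}{\rho(1-\alpha)^2}.$$
This suffices, because both entries of the minimum are at least $1/\rho$. So assume $\delta\le\rho/4$. We may then use (4) with $\beta=5/3$, and in particular $\|\bar z\|\le3\mathcal K$.

*The first entry.* Assume $\kappa<\infty$. By (2), $\tau\ge\min\{\rho/2,\sqrt{\vartheta\mu/\kappa}\}$. Hence
$$\frac{\vartheta\mu}{\tau^2}\le\kappa+\frac{4\vartheta\mu}{\rho^2}\le\kappa+\frac{4\mathcal K}{\rho}. \tag{12}$$
The vector $v$ in (9) has $t=\|v\|_*\le2\delta(1+3\mathcal K)\le8\delta\mathcal K$. There are three cases.

1. If $t\le\tau/2$, Theorem 3.1(ii) and (12) give $\|\bar z-\hat z\|\le400\vartheta(\kappa+4\mathcal K/\rho)\,t$.
2. If $\tau/2<t<\rho/4$, Theorem 3.1(iii) gives $\|\bar z-\hat z\|\le5\Omega_0(2t)\le10\kappa t$.
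3. If $t\ge\rho/4$, then $\|\bar z-\hat z\|\le4\mathcal K\le16\mathcal Kt/\rho$.

In each case, $\|\bar z-\hat z\|\le12800\,\vartheta\,\delta\,\mathcal K(\kappa+\mathcal K/\rho)$.

*The second entry.* Let $X$ and $Y$ be given by Lemma 2.1(iii) at $\hat z$. In this part we use the norm $|z|=\max\{\|x\|/X,\|y\|_*/Y\}$, whose dual is $|v|_*=X\|g\|_*+Y\|h\|$. Put $t=\vartheta\mu/4$, so that $t\le\rho\min\{X,Y\}/4$.

If $|v|_*\le t$, then $\|g\|_*\le\rho/4$ and $\|h\|\le\rho/4$, so $v\in V$. Let $z=(x,y)\in Z_0(d_v)$. Its gap is zero, so $c^Tx-b^Ty=v^Tz$. Weak duality gives $b^Ty\le(c-g)^T\hat x$ and $(b+h)^T\hat y\le c^Tx$. It follows that
$$c^Tx\le\rho X+t(1+|z|),\qquad -b^Ty\le\rho Y+t(1+|z|).$$
Also $\|Ax\|\le\frac54\rho X$ and $\|c-g\|_*\le\frac54\rho Y$. Lemma 2.1(i) and (ii) now give $|z|\le\frac54+\frac14|z|$, that is, $|z|\le5/3$.

Thus $t\,\Omega_0(t)\le\frac56\vartheta\mu$, and so $\tau\ge\vartheta\mu/4$. Theorem 3.1(i) gives $L_\mu\le1600/\mu$ in this norm. Since $|w(\Delta d)|_*\le4XY\|\Delta d\|$, the derivative of $z_\mu$ at $d$ satisfies, in the product norm,
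$$\|Gw(\Delta d)\|\le\max\{X,Y\}\,\frac{6400\,XY}{\mu}\,\|\Delta d\|\le\frac{6400\,\mathcal K^2\mathcal M}{\mu}\,\|\Delta d\| .$$
Apply this bound at each instance on the segment from $d$ to $\bar d$, and integrate. By (4), the constant grows by a factor of at most $(5/3)^5$, and $6400\,(5/3)^5<10^5$. **q.e.d.**

The next corollary shows that finiteness of $\kappa(d)$ is necessary for a bound that does not diverge, and that it is typical. We write $\asymp$ for equality up to positive factors that may depend on the instance, the barrier and the norms.

**Corollary 4.1** *Let $d\in\mathcal F$ with $\rho(d)>0$.*

*(i) $L_\mu$ is bounded as $\mu\to0$ if and only if $\kappa(d)<\infty$.*

*(ii) If $\Omega_0(t)\asymp t^\gamma$ as $t\to0$, where $0\le\gamma\le1$, then $L_\mu\asymp\mu^{-(1-\gamma)/(1+\gamma)}$ as $\mu\to0$. In particular, $L_\mu\asymp1/\mu$ if the optimal pair is not unique.*

*(iii) For a linear program with a unique optimal pair, $\kappa(d)\le18\,\mathcal C(d)^2/\sigma$. Here $\sigma>0$ is the supremum of those $t\le\rho(d)/2$ for which the optimal basis stays optimal, and primal and dual nondegenerate, whenever $\|v\|_*\le t$.*

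*(iv) For every $A$ of rank $m$, $\kappa(A,b,c)<\infty$ for almost all $(b,c)$ with $(A,b,c)\in\mathcal F$.*

For linear programs there is thus a dichotomy. If the optimal pair is not unique, the sensitivity has exact order $1/\mu$ as $\mu\to0$. If it is unique, Theorem 4.1 gives
$$\|\bar z-\hat z\|\le2\cdot10^6\,\frac{n\,\delta\,\mathcal K_\mu(d)^2}{\sigma(1-\alpha)^2}\qquad\text{for all }\mu>0 .$$
The radius $\sigma$ is a distance to degeneracy of the kind studied by Cheung and Cucker [3].

**Proof:** (i) If $\kappa(d)<\infty$, use (12) and Theorem 3.1(i).

Conversely, suppose $L_\mu\le\lambda$ for all small $\mu$. Given a small $t>0$, take $\mu=256\lambda t^2$. Then $r\ge16t$, so $\tau\ge2t$ by (8). Hence $\Omega_0(t)\le\vartheta\mu/t=256\vartheta\lambda t$. Together with (11), this gives $\kappa(d)<\infty$.

(ii) By (2), $\tau\asymp\mu^{1/(1+\gamma)}$, and Theorem 3.1(i) gives the rate. If the optimal pair is not unique, then $\Omega_0(t)\ge\operatorname{diam}Z_0(d)>0$. By (11), we may then take $\gamma=0$.

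(iii) By the Goldman–Tucker theorem, the unique optimal pair is strictly complementary. Let $B$ be the support of $x$. Uniqueness of $x$ makes the columns of $A_B$ independent, and uniqueness of $y$ makes its rows independent. So $B$ is a primal and dual nondegenerate basis, and $\sigma>0$.

For $\|v\|_*<\sigma$, the optimal pair of $d_v$ is unique and affine in $v$. Therefore $\Omega_0(t)/t$ is constant on $(0,\sigma)$. The bound follows from (11).

(iv) Fix one instance $d\in\mathcal F$ with matrix $A$. On $V$, the map $v\mapsto Z_0(d_v)$ is the inverse of the maximal monotone operator
$$z\mapsto(c-A^Ty+N_Q(x),\ Ax-b),$$
where $N_Q$ is the normal cone. Mignot's theorem [7] states that a maximal monotone operator on a Euclidean space is single-valued and differentiable at almost every interior point of its domain. At such a point $v$, the modulus of the exact solutions about $d_v$ is $O(t)$ as $t\to0$. With (11), this gives $\kappa(d_v)<\infty$. **q.e.d.**

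## 5 Linear programs that attain the bounds

Both examples have $m=1$ and use the logarithmic barrier, so $\vartheta=n$. We use the product norm, with the absolute value on $\Re^m$. The vector $e_j$ is the $j$th unit vector, and $e$ is the vector of ones.

**Proposition 5.1** *For every $n\ge16$, there are a linear program and a value of $\mu$ such that, with the $\ell_1$ norm on $\Re^n$,*
$$L_\mu\ge\frac{n^2\mu}{128\,\tau^2},\qquad L_\mu\ge\frac n{16},\qquad \kappa(d)=2,\qquad \rho(d)\ge\frac14,\qquad \mathcal K_\mu(d)\le32 .$$

So the factor $\vartheta^2$ in Theorem 3.1(i) and the factor $\vartheta$ in Theorem 4.1 cannot be reduced by more than absolute constants.

**Proof:** Let
$$A=(1,\dots,1,-1,-1),\qquad b=1,\qquad c=(0,1,\dots,1)^T,$$
so that $\|d\|=1$. After a perturbation of size less than $1/4$, the matrix still has entries of both signs, and $y=-1/2$ is still strictly dual feasible. Hence $1/4\le\rho(d)\le1$.

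For $\|v\|_*<1/2$, the unique optimal pair of $d_v$ is $x=(1+h)e_1$, $y=-g_1$. Thus $\Omega_0(t)=2t$ for $t<1/2$, and $\kappa(d)=2$.

Take $\hat y=-1+8/n$, $\hat s=c-A^T\hat y$ and $\hat x_j=\mu/\hat s_j$. This is the central point when
$$\frac1\mu=\frac1{1-8/n}+\frac{n-3}{2-8/n}-\frac n4 .$$
For $n\ge16$ the right side lies in $[n/4,n/2]$, so $2\le n\mu\le4$. It follows that $\tau\ge1/2$ and $\mathcal K_\mu(d)\le32$.

Let $g=e_{n-1}-e_n$. Since $Ag=0$ and $\hat x_{n-1}=\hat x_n=n\mu/8$, we have
$$G(g,0)=\big((n^2\mu/64)\,g,\ 0\big).$$
Now $\|g\|_\infty=1$ and $\|g\|_1=2$, so $L_\mu\ge n^2\mu/32$. Both lower bounds on $L_\mu$ follow. **q.e.d.**

**Proposition 5.2** *Let $n\ge2$, $A=e^T$, $b=1$, $c=0$ and $0<\mu\le n^{-3/2}$, with the $\ell_\infty$ norm on $\Re^n$. Then $L_\mu\le\mu/\tau^2$.*

So the lower bound in Theorem 3.1(i) is also attained up to an absolute constant.

**Proof:** The primal optimal set is the whole simplex, so $\Omega_0(t)\ge1$ for all $t>0$. Hence $\tau\le n\mu$. We have $\hat x=e/n$, and solving the linear system with matrix $J$ gives
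$$G(g,h)=\Big(\frac{g-(e^Tg/n)\,e}{n^2\mu}+\frac hn\,e,\ \ n\mu h-\frac{e^Tg}{n}\Big).$$
Therefore
$$L_\mu\le\max\Big\{\frac1{n^2\mu},\ \frac1n,\ n\mu\Big\}=\frac1{n^2\mu}\le\frac{\mu}{\tau^2}.$$
**q.e.d.**
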